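# Limits of sensitivity analysis for optimization problems over polyhedric cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quadratic problems over polyhedric cones in Hilbert spaces are considered. Stationary points that are Lipschitz continuous in a linear perturbation ranging over a neighborhood of zero are shown to be directionally differentiable, without any second order condition. An example shows that this fails for every bounded, closed, convex, symmetric set of perturbations with dense span and empty interior, even for unique global minimizers satisfying the coercivity conditions of Malanowski (2011). The abstract sensitivity theorem of that paper therefore needs a further hypothesis. For Hessians with at least two positive directions, weak lower semicontinuity is exactly what restores weak differentiability for all such cones and sets.

**Keywords:** sensitivity analysis, polyhedric cones, strong regularity, two-norm discrepancy, counterexample.

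## 1. Introduction

Directional differentiability of the solutions to a parametric optimization problem is usually deduced from their Lipschitz continuity. In Hilbert spaces this deduction goes back to Mignot (1976) and Haraux (1977), who differentiated the metric projection onto a *polyhedric* set. In later results the Hessian is a Legendre form (Bonnans and Shapiro, 2000), or it is weakly lower semicontinuous and the limit problem has at most one solution (Theorem 2.13 in Christof and Wachsmuth, 2020).

Proposition 1 and Theorem 2 of Malanowski (2011) are stated without semicontinuity. There the Hessian is coercive only on the span of the critical cone and on the increments of the solutions. Moreover, following Dontchev and Hager (1998), Lipschitz continuity is required only on a subset of the space of perturbations. This accommodates the *two-norm discrepancy* of optimal control, where the subset is a ball of a stronger norm.

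We determine how far such a theorem can go. If the subset is a neighborhood of zero, then Lipschitz continuity and polyhedricity alone give directional differentiability in norm. If it is a bounded, closed, convex, symmetric set with dense span and empty interior, then even weak differentiability can fail, with all the coercivity conditions in force. Thus the two abstract results just quoted are false as stated, although their application to optimal control is not affected. The failure occurs, for a suitable cone and subset, with every Hessian that has two positive directions and is not weakly lower semicontinuous.

The obstacle in the positive result is solvability of the limit problem. In finite dimensions one can use compactness or invariance of domain (see Kummer, 1991). In a Hilbert space, the derivative of a bi-Lipschitz homeomorphism need not be surjective (Ives and Preiss, 2000). We show that bi-Lipschitz *gradient* maps do obey invariance of domain. The counterexample uses the idea of Shapiro (1994), preceded by Kruskal (1969), that a polygon with geometrically accumulating vertices has a nondifferentiable projection. Such a polygon is not polyhedric, and our task is to hide it in a cone that is.

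Section 2 introduces the problem and recalls the known convergence argument. Section 3 treats perturbations filling a neighborhood. Section 4 constructs the example, and Section 5 derives the two characterizations.

## 2. Cone constrained quadratic problems

Let $X$ be a real Hilbert space, $K\subset X$ a closed convex cone, $\widehat\beta\in X$, and $Q$ a bounded self-adjoint operator. Put $q(\chi)=(\chi,Q\chi)$ and consider

$$(\mathrm{AP})_\beta\qquad \min\ J_\beta(\chi):=\tfrac12q(\chi)+(\widehat\beta-\beta,\chi)\quad\text{subject to }\chi\in K .$$

This is the accessory problem of Malanowski (2011), with the identity as constraint operator and the sign of $\beta$ reversed.

We write $K^+$ for the polar cone, $N_K$ for the normal cone and $P_K$ for the metric projection. A point $\chi$ is *stationary* if $\beta-\widehat\beta-Q\chi\in N_K(\chi)$. Fix a stationary point $\widehat\chi$ of $(\mathrm{AP})_0$ and put

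$$\widehat\mu=-\widehat\beta-Q\widehat\chi,\qquad R(\chi)=\bigcup_{r>0}r(K-\chi),\qquad C=\overline{R(\widehat\chi)}\cap\widehat\mu^\perp .$$

The cone $K$ is *polyhedric at* $(\chi,\mu)$, where $\mu\in N_K(\chi)$, if $\overline{R(\chi)}\cap\mu^\perp=\overline{R(\chi)\cap\mu^\perp}$. It is *polyhedric* if this holds at all such pairs. By Haraux (1977) and Mignot (1976), polyhedricity at $(\widehat\chi,\widehat\mu)$ implies

$$P_K(\widehat\chi+\widehat\mu+sv)=\widehat\chi+sP_Cv+o(s)\quad\text{as }s\downarrow0,\text{ for each }v\in X. \tag{1}$$

Given a convex set $\mathcal B\ni0$, consider the following assumptions.

(H1) There is a Lipschitz map $\mathcal B\ni\beta\mapsto\chi_\beta$ such that $\chi_\beta$ is stationary for $(\mathrm{AP})_\beta$ and $\chi_0=\widehat\chi$.

(H2) $K$ is polyhedric at $(\widehat\chi,\widehat\mu)$.

(H3) There is $\gamma>0$ such that $q(\chi)\ge\gamma\|\chi\|^2$ for all $\chi\in C-C$ and for all $\chi=\chi_\beta-\widehat\chi$ with $\beta\in\mathcal B$.

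Conditions (H1) and (H3) correspond to (B4) and (B7) of Malanowski (2011). The question is whether, for $\beta\in\mathcal B$, the quotients $\varpi(s)=(\chi_{s\beta}-\widehat\chi)/s$ converge as $s\downarrow0$. The expected limit is a stationary point of

$$(\mathrm{DA})_\beta\qquad\min\ \tfrac12q(\varpi)-(\beta,\varpi)\quad\text{subject to }\varpi\in C.$$

Weak lower semicontinuity is understood sequentially. Recall that $q$ is a *Legendre form* if it is weakly lower semicontinuous and $\chi_n\rightharpoonup\chi$, $q(\chi_n)\to q(\chi)$ imply $\chi_n\to\chi$. The next proposition records Haraux's argument, as adapted in the works cited above.

**PROPOSITION 1** *Assume* (H1)–(H3) *and let $\beta\in\mathcal B$. Every weak cluster point $\bar\varpi$ of $\varpi(s)$ satisfies*

$$\bar\varpi\in C,\qquad\beta-Q\bar\varpi\in C^+. \tag{2}$$

*If $q$ is weakly lower semicontinuous, then $\varpi(s)$ converges weakly to the solution of $(\mathrm{DA})_\beta$. If $q$ is a Legendre form, it converges in norm.*

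*Proof.* Both $\varpi(s)$ and $\nu(s)=\beta-Q\varpi(s)$ are bounded. The inclusions $\widehat\mu\in N_K(\widehat\chi)$ and $\widehat\mu+s\nu(s)\in N_K(\chi_{s\beta})$ give

$$0\le-(\widehat\mu,\varpi(s))\le s(\nu(s),\varpi(s)). \tag{3}$$

Hence $\bar\varpi\in C$. If $\widehat\chi+d\in K$ and $d\perp\widehat\mu$, the second inclusion also gives

$$(\nu(s),d)\le(\widehat\mu+s\nu(s),\varpi(s))\to0.$$

Together with (H2), this proves (2).

Along a sequence with $\varpi(s_n)\rightharpoonup\bar\varpi$, (3) and (2) yield

$$\limsup q(\varpi(s_n))\le(\beta,\bar\varpi)\le q(\bar\varpi).$$

If $q$ is weakly lower semicontinuous, it follows that $q(\varpi(s_n))\to q(\bar\varpi)=(\beta,\bar\varpi)$. By (2), $\bar\varpi$ is then stationary for $(\mathrm{DA})_\beta$, which is strongly convex by (H3). Both assertions follow. ∎

**REMARK 1** The second relation in (2) is condition (B8) of Malanowski (2011). In the proof of Lemma 1 of that paper, the inequality $q(\bar\varpi)\le\liminf q(\varpi(s))$ is inferred from (H3). This is the step that fails in our example. For the control problem treated there, the Legendre–Clebsch condition makes $q$ a Legendre form on the solutions of the linearized state equation, so the step is valid.

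## 3. Perturbations filling a neighborhood

We use the principle of Ekeland (1974) in the following form. Let $F$ be continuous on a closed ball with center $z_0$ and radius $\rho$, and let $F(z_0)-\inf F<\epsilon\rho$. Then there is an interior point $z_1$ such that $F(z)\ge F(z_1)-\epsilon\|z-z_1\|$ on the ball.

**LEMMA 1** *Let $f$ be Fréchet differentiable on an open set $U\subset X$. Suppose that $G=\nabla f$ satisfies*

$$c\|z-z'\|\le\|G(z)-G(z')\|\le L\|z-z'\|\quad\text{on }U,$$

*where $c>0$. If $\overline B(z_0,r)\subset U$, then $G(B(z_0,r))\supset B(G(z_0),cr)$.*

*Proof.* Let $\|y-G(z_0)\|<c_1r$, where $0<c_1<c_2<c$. Ekeland's principle gives $z_1\in B(z_0,r)$ such that

$$\|G(z)-y\|\ge d-c_1\|z-z_1\|\quad\text{on }\overline B(z_0,r),\qquad d:=\|G(z_1)-y\|.$$

Suppose that $d>0$. Put $e=(G(z_1)-y)/d$ and $u(z)=(G(z),e)$. Apply the inequality $\|de+v\|\le d+(e,v)+\|v\|^2/(2d)$ to $v=G(z)-G(z_1)$. For small $\rho>0$ we obtain

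$$u(z)\ge u(z_1)-c_1\rho-\frac{L^2\rho^2}{2d}\quad\text{on }\overline B(z_1,\rho).$$

Now replace $u$ by a difference quotient of the potential:

$$u_\tau(z)=\frac{f(z+\tau e)-f(z)}{\tau},\qquad\tau=\rho^2 .$$

We have $|u_\tau-u|\le L\tau/2$ on $\overline B(z_1,\rho)$. Hence $u_\tau(z_1)-\inf u_\tau<c_2\rho$ on this ball, if $\rho$ is small. Since $u_\tau$ is differentiable, a second use of Ekeland's principle gives a point where $\|\nabla u_\tau\|\le c_2$. However, at every point of the ball,

$$\|\nabla u_\tau(z)\|=\frac{\|G(z+\tau e)-G(z)\|}{\tau}\ge c.$$

This contradiction shows that $G(z_1)=y$. ∎

The lemma makes Lipschitz existence and Lipschitz uniqueness equivalent, with no compactness assumption.

**THEOREM 1** *Let $g:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Put $\Psi=Q+\partial g$ and suppose that $0\in\Psi(\widehat\chi)$. The following are equivalent.*

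(a) *The inclusion $\beta\in\Psi(\chi)$ has a Lipschitz solution $\beta\mapsto\chi_\beta$ on a neighborhood of zero, with $\chi_0=\widehat\chi$.*

(b) *There is $\ell$ such that $\|\chi-\chi'\|\le\ell\|\beta-\beta'\|$ for all points $(\chi,\beta)$, $(\chi',\beta')$ of the graph of $\Psi$ near $(\widehat\chi,0)$.*

(c) *The inclusion is strongly regular in the sense of Robinson (1980): for all small $\beta$ it has exactly one solution in a fixed neighborhood of $\widehat\chi$, and this solution is Lipschitz in $\beta$.*

*Proof.* Clearly (c) implies (a) and (b). Multiplying $\Psi$ by a positive constant, we may assume that $\|Q\|\le1/4$. Then $\frac12\|\cdot\|^2+\frac12q+g$ is strongly convex with modulus $3/4$. The gradient of its conjugate is $p=(I+\Psi)^{-1}$, which is Lipschitz with modulus $4/3$. Thus $G=I-p$ is the Lipschitz gradient of a function $f$, and

$$\beta\in\Psi(\chi)\iff G(\chi+\beta)=\beta. \tag{4}$$

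Assume (b). For $z$ near $\widehat\chi$, the pair $(p(z),G(z))$ lies in the graph of $\Psi$, near $(\widehat\chi,0)$. Hence $\|z-z'\|\le(\ell+1)\|G(z)-G(z')\|$ near $\widehat\chi$. By Lemma 1, every small $\beta$ equals $G(z)$ for some $z$ near $\widehat\chi$. Then $p(z)$ is a solution near $\widehat\chi$. Uniqueness and Lipschitz continuity follow from (b).

Assume (a), and put $z(\beta)=\chi_\beta+\beta$. By (4), $G(z(\beta))=\beta$, so $z(\cdot)$ is bi-Lipschitz onto its image. It is also the gradient of $\tilde f(\beta)=(z(\beta),\beta)-f(z(\beta))$. Indeed, with $z=z(\beta)$ and $z'=z(\beta')$,

$$\tilde f(\beta')-\tilde f(\beta)-(z,\beta'-\beta)=f(z)-f(z')-(G(z'),z-z')=O(\|\beta'-\beta\|^2).$$

By Lemma 1, the image of $z(\cdot)$ contains a neighborhood $V$ of $\widehat\chi$. Let $\beta\in\Psi(\chi)$ and $\chi+\beta\in V$. Then $\chi+\beta=z(\beta')$ for some $\beta'$. Applying $G$ gives $\beta=\beta'$, and so $\chi=\chi_\beta$. This proves (c). ∎

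**THEOREM 2** *Let* (H1) *hold with $\mathcal B$ a neighborhood of zero. Then $\beta\mapsto\chi_\beta$ is directionally differentiable in norm at $0$ if and only if $P_K$ is directionally differentiable in norm at $\widehat\chi+\widehat\mu$. If $P'$ denotes the latter derivative, the differential in a direction $\beta$ is the unique solution of*

$$\varpi=P'(\varpi+\beta-Q\varpi). \tag{5}$$

*In particular, under* (H2) *the differential exists and is the unique stationary point of $(\mathrm{DA})_\beta$.*

*Proof.* Theorem 1 applies to $\Psi=Q+\widehat\beta+N_K$, so $\chi_\beta$ is locally unique. We will use that a pointwise limit of uniformly Lipschitz gradients is a gradient, with a convex potential if the approximating potentials are convex. This follows by integration along segments.

Suppose that $P'$ exists, and that $\varpi$ solves (5). Put $v=\varpi+\beta-Q\varpi$. Then

$$\chi(s):=P_K(\widehat\chi+\widehat\mu+sv)=\widehat\chi+s\varpi+o(s),$$

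and $N_K(\chi(s))$ contains

$$\widehat\chi+\widehat\mu+sv-\chi(s)=\widehat\mu+s(\beta-Q\varpi)+o(s).$$

Thus $\chi(s)$ is stationary for a parameter $s\beta+o(s)$. Local uniqueness and Lipschitz continuity give $\chi_{s\beta}=\widehat\chi+s\varpi+o(s)$. So every solution of (5) is the differential. Consequently, solutions corresponding to $\beta$ and $\beta'$ satisfy

$$\|\varpi-\varpi'\|\le\ell\|\beta-\beta'\|, \tag{6}$$

where $\ell$ is the Lipschitz modulus in (H1).

It remains to solve (5). Like $P_K$, the map $P'$ is a nonexpansive gradient of a convex function. By Moreau (1965), every such map has the form $(I+\partial g)^{-1}$, with $g$ proper, convex and lower semicontinuous. Thus (5) reads $\beta\in Q\varpi+\partial g(\varpi)$, and (6) is condition (b) of Theorem 1 for this inclusion at the origin. Hence (5) is solvable for small $\beta$, and by positive homogeneity for all $\beta$. Under (H2) we have $P'=P_C$ by (1), which gives the last assertion.

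Conversely, suppose that $\chi_\beta$ is directionally differentiable at $0$. First let $\|Q\|\le1/4$, and use the notation of the previous proof. The directional derivative $Z$ of $z(\cdot)$ at $0$ is a bi-Lipschitz gradient map defined on $X$. By Lemma 1 it is surjective. Since $G(\widehat\chi+sZ(\beta))=s\beta+o(s)$, both $G$ and $p$ are directionally differentiable at $\widehat\chi$. Let $p'$ be the derivative of $p$.

The point $P_K(\widehat\chi+\widehat\mu+sv)$ is the fixed point of the $\frac13$-contraction

$$\chi\mapsto p\big(\widehat\chi+sv+Q(\chi-\widehat\chi)\big).$$

Let $\varpi$ be the fixed point of the contraction $p'(v+Q\,\cdot)$. Then $\widehat\chi+s\varpi$ satisfies the first fixed point equation up to $o(s)$. Hence $P'(v)$ exists and equals $\varpi$.

For general $Q$, rescaling gives differentiability of $P_K$ at $\widehat\chi+\lambda\widehat\mu$ for a small $\lambda>0$. Apply the first implication to the problem with operator $\lambda I$ and linear term $-\lambda(\widehat\chi+\widehat\mu)$. Its reference multiplier is $\lambda\widehat\mu$ and its solution is $P_K(\widehat\chi+\widehat\mu+\beta/\lambda)$. This gives differentiability at $\widehat\chi+\widehat\mu$. ∎

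Since $Q$ may be indefinite, Theorem 2 applies directly to primal-dual systems. Let $\mathcal K$ be a closed convex cone in a Hilbert space $Y$, and consider

$$(\mathrm P)_h\qquad\min_{\xi\in X}\mathcal G(\xi,h)\quad\text{subject to }\phi(\xi,h)\in\mathcal K.$$

Let $\mathcal F(\zeta,h)$ be the gradient of the Lagrangian $\mathcal G+(\lambda,\phi)$ in $\zeta=(\xi,\lambda)$. Stationarity means $\mathcal F(\zeta,h)\in N_{X\times\mathcal K^+}(\zeta)$. Let $\widehat\zeta=(\widehat\xi,\widehat\lambda)$ be stationary for $\widehat h$, put $\widehat{\mathcal F}=\mathcal F(\widehat\zeta,\widehat h)$, and let the bounded self-adjoint operator $A$ be the Hessian of the Lagrangian in $\zeta$ at that point.

**COROLLARY 1** *Suppose that the inclusion $\delta+\widehat{\mathcal F}+A(\zeta-\widehat\zeta)\in N_{X\times\mathcal K^+}(\zeta)$ has a Lipschitz solution on a neighborhood of $\delta=0$, equal to $\widehat\zeta$ at zero. Let $\mathcal K$ be polyhedric at $(\phi(\widehat\xi,\widehat h),\widehat\lambda)$, with critical cone $\Upsilon$. Let $\zeta(s)\to\widehat\zeta$ be stationary points for $\widehat h+s\Delta h$ such that, for some $d$,*

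$$\mathcal F(\zeta(s),\widehat h+s\Delta h)=\widehat{\mathcal F}+A(\zeta(s)-\widehat\zeta)+sd+o(s).$$

*Then $(\zeta(s)-\widehat\zeta)/s$ converges in norm to the unique solution of $d+A\zeta'\in N_{X\times\Upsilon^+}(\zeta')$.*

*Proof.* Take $Q=-A$ and $K=X\times\mathcal K^+$. By (1), $P_{\mathcal K^+}=I-P_{\mathcal K}$ has the directional derivative $I-P_\Upsilon=P_{\Upsilon^+}$ at $\phi(\widehat\xi,\widehat h)+\widehat\lambda$. The point $\zeta(s)$ solves the linearized inclusion with $\delta=sd+o(s)$. Apply Theorems 1 and 2. ∎

For $C^2$ data, such points $\zeta(s)$ exist by Theorem 1 and the implicit function theorem of Robinson (1980).

## 4. A model problem

Let $X_0=\mathbb R\times\mathbb R\times\ell^2$, with elements $\chi=(t,a,x)$, $x=(x_n)_{n\ge0}$. Fix

$$r_n=2^{-n},\qquad r_\infty=0,\qquad b=10^{-3},\qquad c=10^{-1},\qquad\omega=1-b/4.$$

The matrix $W=(\omega^{|j-k|})$ defines a bounded coercive operator on $\ell^2$, since its symbol is the Poisson kernel. Put $S(x)=\sum r_nx_n$ and

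$$\begin{aligned}
K_0&=\Big\{\chi\ \Big|\ x_n\ge0\text{ for all }n,\ \ \sum x_n/r_n\le t,\ \ \sum x_n\le a\Big\},\\
q_0(\chi)&=t^2+(2+b)a^2-(x,Wx)-b\,t\,S(x),\\
(\widehat\beta_0,\chi)&=-t+cS(x),\\
\mathcal B_0&=\{\beta=(\beta_t,\beta_a,(\beta_n))\mid|\beta_t|\le b,\ |\beta_a|\le b,\ |\beta_n|\le br_n\}.
\end{aligned}$$

In this section $(\mathrm{AP})_\beta$ has these data, and $Q_0$ is the operator of $q_0$. The convex cone $K_0$ is closed by Fatou's lemma.

With $e_n$ the unit vectors of $\ell^2$, we call the following elements of $K_0$ *generators*:

$$v_n=(1,r_n,r_ne_n),\qquad v_\infty=(1,0,0),\qquad w=(0,1,0).$$

Every $\chi\in K_0$ has an expansion with nonnegative coefficients,

$$\chi=\sum_{0\le j\le\infty}\alpha_jv_j+(a-m)w,\qquad\alpha_n=\frac{x_n}{r_n},\quad\sum_{0\le j\le\infty}\alpha_j=t,\quad m=\sum x_n. \tag{7}$$

**LEMMA 2** *The cone $K_0$ is polyhedric.*

*Proof.* We have $v_n\to v_\infty$ and $(v_n-v_\infty)/r_n\rightharpoonup w$. Therefore:

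$(*)$ A closed subspace containing infinitely many $v_n$ contains $v_\infty$ and $w$.

Let $\mu\in N_{K_0}(\chi)$, and let $M$ be the closed convex cone $\overline{R(\chi)\cap\mu^\perp}$. Every generator $g$ satisfies $(\mu,g)\le0$, and belongs to $M$ if equality holds. Call $g$ *free* if $g\in M\cap(-M)$. A generator with a positive coefficient in (7) is free.

Take $d=(t',a',x')\in\overline{R(\chi)}\cap\mu^\perp$. Replacing $x'_n$ by zero for $n>N$ gives

$$d^N=\sum_{n\le N}\frac{x'_n}{r_n}v_n+\Big(t'-\sum_{n\le N}\frac{x'_n}{r_n}\Big)v_\infty+\Big(a'-\sum_{n\le N}x_n'\Big)w. \tag{8}$$

We claim that, for large $N$, each generator that is not free has a nonnegative coefficient in (8). That coefficient is a continuous linear functional of $d$, nonnegative on $K_0$. So it suffices to show that the functional vanishes at $\chi$. For $v_n$ with $n<\infty$ this is immediate. If $v_\infty$ or $w$ is not free, then $(*)$ shows that $x$ has finite support. For large $N$, the value of the functional at $\chi$ is then the coefficient in (7), which is zero.

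Consequently, (8) expresses $(\mu,d^N)$ as a sum of nonpositive terms. Since $(\mu,d^N)\to0$, we get $x'_n(\mu,v_n)=0$ for all $n$. If $x'$ has finite support, then $d^N=d$ for large $N$, and all the terms vanish. Otherwise, $(*)$ applied to $\mu^\perp$ gives $(\mu,v_\infty)=(\mu,w)=0$, and again all the terms vanish. In both cases every summand of (8) lies in $M$. Hence $d=\lim d^N\in M$. ∎

On $K_0+\mathbb Rv_\infty$ we have $\|x\|\le a$, $0\le S(x)\le a$ and $(x,Wx)\le a^2$. It follows that

$$q_0(\chi)\ge(1-b/4)t^2+a^2\ge\tfrac12\|\chi\|^2\quad\text{on }K_0+\mathbb Rv_\infty. \tag{9}$$

We now reduce $(\mathrm{AP})_\beta$ to a problem in the sector $\Sigma=\{(t,a)\mid0\le a\le t\}$. Define $\Gamma:\Sigma\to K_0$ by $\Gamma(t,0)=tv_\infty$ and

$$\Gamma(t,a)=\big(t,\ a,\ (2a-r_nt)e_n+(r_nt-a)e_{n+1}\big)\quad\text{if }r_{n+1}t\le a\le r_nt.$$

This is the unique nonnegative combination of $v_n$ and $v_{n+1}$ with first coordinates $(t,a)$. The map $\Gamma$ is continuous and its linear pieces are uniformly bounded, so it is Lipschitz.

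Let $\pi$ and $\psi_\beta$ be the continuous functions on $[0,1]$ that are affine on each $[r_{n+1},r_n]$ and satisfy

$$\pi(r_n)=r_n^2,\qquad\psi_\beta(r_n)=r_n(cr_n-\beta_n).$$

Their slopes on $[r_{n+1},r_n]$ are, respectively,

$$\tfrac32r_n\qquad\text{and}\qquad\tfrac32cr_n-2\beta_n+\beta_{n+1}. \tag{10}$$

For $\beta\in\mathcal B_0$ we have $|2\beta_n-\beta_{n+1}|\le\frac52br_n$. Since $c/2\ge5b$, comparison of consecutive slopes shows that $\psi_\beta-\frac c2\pi$ is convex. Hence $\psi_\beta$ is convex too. Also, $\psi_\beta'(r)\le(3c+5b)r\le r/3$ almost everywhere. Put

$$F_\beta(t,a)=\tfrac12(t^2+a^2)-(1+\beta_t)t-\beta_aa+t\,\psi_\beta(a/t),\qquad F_\beta(0,0)=0.$$

This function is continuous and strongly convex on $\Sigma$, with modulus one. Let $(t_\beta,a_\beta)$ be its minimizer.

**LEMMA 3** *For $\beta\in\mathcal B_0$, the point $\chi_\beta=\Gamma(t_\beta,a_\beta)$ is the unique global solution of $(\mathrm{AP})_\beta$. It is a Lipschitz function of $\beta\in\mathcal B_0$.*

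*Proof.* Let $\chi\in K_0$, with the notation (7). Expanding the products gives

$$q_0(\chi)=t^2+a^2+(1+b)(a^2-m^2)-D, \tag{11}$$

where

$$D=b\,(tS(x)-m^2)+(x,Wx)-m^2=\sum_{0\le j,k\le\infty}\alpha_j\alpha_k\Big[\frac b2(r_j-r_k)^2-(1-\omega^{|j-k|})r_jr_k\Big].$$

The last product is read as zero if an index is infinite. The bracket vanishes for $j=k$. By the choice of $\omega$, it also vanishes for $|j-k|=1$. Thus $D=0$ on $\Gamma(\Sigma)$. Since $cS(x)-\sum\beta_nx_n=\sum\alpha_j\psi_\beta(r_j)$, we obtain

$$J_\beta\circ\Gamma=F_\beta. \tag{12}$$

Next we bound $D$ on the rest of $K_0$. If $m>0$, choose $n$ with $r_{n+1}\le m/t\le r_n$, and put

$$\varepsilon_j=(r_j-r_n)(r_j-r_{n+1})\ge0,\qquad\mathcal E=\sum_{0\le j\le\infty}\alpha_j\varepsilon_j=S(x)-t\,\pi(m/t).$$

For $j\notin\{n,n+1\}$ we have $\varepsilon_j\ge\frac3{16}\max(r_j,r_n)^2$. Suppose that $j$ is finite and $k\ge j+2$. Then either $j\notin\{n,n+1\}$, or $k\ge n+2$ and $r_j\le r_n$. In both cases

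$$(r_j-r_k)^2\le r_j^2\le6(\varepsilon_j+\varepsilon_k).$$

Hence

$$D\le6bt\,\mathcal E. \tag{13}$$

If $m=0$, then $D=0$, and we put $\mathcal E=0$.

Suppose now that $J_\beta(\chi)\le J_\beta(\chi_\beta)$. By (12), $J_\beta(\chi)\le F_\beta(1,0)\le-\frac12+b$. Let $\rho$ be the distance from $(t,a)$ to $(1,0)$. Using (9) and $cr_n\ge\beta_n$, we get

$$\tfrac12\rho^2\le b\,(1+t+a+t^2/8)\le3b(1+\rho)^2 .$$

Thus $\rho<1/10$. In particular, $(t,a)\in\Sigma$ and $0.9<t<1.1$.

Jensen's inequality for $\psi_\beta-\frac c2\pi$, followed by the bound on $\psi'_\beta$, gives

$$\sum\alpha_j\psi_\beta(r_j)\ge t\,\psi_\beta(m/t)+\frac c2\mathcal E\ge t\,\psi_\beta(a/t)-\frac{a^2-m^2}{6t}+\frac c2\mathcal E .$$

Combining this with (11) and (13), we arrive at

$$J_\beta(\chi)\ge F_\beta(t,a)+\tfrac14(a^2-m^2)+\tfrac1{25}\mathcal E .$$

Since $J_\beta(\chi)\le\min F_\beta$, this forces $(t,a)=(t_\beta,a_\beta)$, $m=a$ and $\mathcal E=0$. These equalities say that $\chi=\chi_\beta$.

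Finally, by (10), the function $\psi_\beta-\psi_{\beta'}$ has slopes bounded by $3\|\beta-\beta'\|$, and it vanishes at zero. So $F_\beta-F_{\beta'}$ is Lipschitz on $\Sigma$ with modulus $L\|\beta-\beta'\|$, for an absolute constant $L$. For the minimizers $z$ of $F_\beta$ and $z'$ of $F_{\beta'}$, strong convexity yields

$$|z-z'|^2\le(F_\beta-F_{\beta'})(z')-(F_\beta-F_{\beta'})(z)\le L\|\beta-\beta'\|\,|z-z'|.$$

Since $\Gamma$ is Lipschitz, the proof is complete. ∎

**PROPOSITION 2** *The solutions $\chi_\beta$ satisfy* (H1)–(H3) *on $\mathcal B_0$. Nevertheless, every number in $[10/13,\,20/23]$ is a cluster point of $a_{sw}/s$ as $s\downarrow0$. In particular, $\chi_\beta$ has no weak directional derivative at $0$ in the direction $w$.*

*Proof.* Conditions (H1) and (H2) follow from Lemmas 3 and 2. Since $\psi_0\ge0$, we have $\widehat\chi=v_\infty$. Hence $(\widehat\mu,\chi)=-(c-b/2)S(x)$ and

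$$C=\{(t,a,0)\mid t\in\mathbb R,\ a\ge0\}.$$

On $C-C$ the form is $t^2+(2+b)a^2$. Together with (9), this gives (H3) with $\gamma=1/2$.

For $\beta=sw$ we have $\psi_\beta=c\pi$. Fix $\kappa\in[3/2,3]$ and a large $n$. By (10), $\kappa r_n$ is a subgradient of $\pi$ at $r_n$. Therefore

$$F_{sw}(t,a)\ge\tfrac12(t^2+a^2)-t-sa+c\big[(1-\kappa)r_n^2t+\kappa r_na\big],$$

with equality on the ray $a=r_nt$. The right-hand side is minimized at

$$t=1+c(\kappa-1)r_n^2,\qquad a=s-c\kappa r_n.$$

For $s=r_n(t+c\kappa)$ this point lies on the ray, so it minimizes $F_{sw}$. As $n\to\infty$, we get $s\to0$ and

$$\frac{a_{sw}}s=\frac t{t+c\kappa}\to\frac1{1+c\kappa}.$$

These limits fill the stated interval. ∎

**REMARK 2** The solution of $(\mathrm{DA})_w$ is $w/(2+b)$, which differs from all the limits just found. To match the notation of Malanowski (2011), take

$$X=Y=X_0,\quad \mathcal K=K_0,\quad H=\mathbb R,\quad\widehat h=0,\quad\mathcal G(\xi,h)=J_{hw}(\xi),\quad\phi(\xi,h)=\xi.$$

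Let $\Delta=\mathcal B_0\times\{0\}$, let $\mathcal Z$ be a product of two large closed balls, and let $\eta(-\beta,0)$ consist of $\chi_\beta$ and its multiplier. Conditions (B1)–(B3), (B5) and (B6) of that paper are immediate. Conditions (B4) and (B7) follow from Proposition 2, and (B8) follows from (2). So the example contradicts Proposition 1 and Theorem 2 of that paper, for both the weak and the norm topology.

**REMARK 3** The model problem has stationary points other than its minimizers. For a scalar parameter, excluding such points does not help. Consider, for $|s|\le1$, the convex problem

$$\min\ \tfrac12a^2-sa+\sum r_n(r_n-s)x_n\quad\text{subject to }x\in\ell^2,\ x\ge0,\ \|x\|\le a.$$

For $s\le0$ its only solution is zero. Condition (H2) holds because the radial cone at the vertex is closed. Condition (H3) holds because $C=\{x=0,\ a\ge0\}$ and $\|x\|\le a$ on the cone.

For $s>0$ put $y_n=r_n(s-r_n)^+$. By the Cauchy–Schwarz inequality, the only solution is

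$$a=s+\|y\|,\qquad x=a\,y/\|y\|.$$

It is Lipschitz in $s$, since $s^2/8\le\|y\|\le2s^2$ and $\|dy/ds\|\le2s$. Yet $x/s\rightharpoonup0$, while $\|x\|/s\to1$. Thus weak lower semicontinuity does not give norm convergence in Proposition 1.

Now let $\Pi$ be the projection onto the even coordinates. Add variables $(u_0,u)\in\mathbb R\times\ell^2$ with $\|u\|\le u_0$, and add to the cost

$$\tfrac12u_0^2+\tfrac12\|u\|^2-(u,\Pi x)+\tfrac14\|\Pi x\|^2.$$

Stationarity in the new variables means $(u_0,u)=\frac12(\|\Pi x\|,\Pi x)$. At this point the added term and its gradient in $x$ vanish. So the enlarged problem has exactly one stationary point for each $s$, and (H1)–(H3) still hold. For $s=r_k$, the nonzero entries $y_{k+j}=r_k^2r_j(1-r_j)$, $j\ge1$, decrease strictly. Hence $\|\Pi y\|/\|y\|$ alternates between two distinct values, and $u_0/s$ has no limit.

## 5. Limits of sensitivity analysis

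Call $\mathcal B\subset X$ a *perturbation ball* if it is bounded, closed, convex and symmetric, with dense linear span. Examples in $L^2(0,1)$ are the unit balls of $L^p$, $p\ge2$, and of $W^{1,\infty}$. The set $\mathcal B_0$ is a perturbation ball in $X_0$.

We say that $(Q,K,\widehat\beta)$ is a *counterexample on $\mathcal B$* if:

- $K$ is polyhedric;
- $(\mathrm{AP})_\beta$ has a unique global solution $\chi_\beta$ for every $\beta\in\mathcal B$, and these solutions satisfy (H1)–(H3);
- for some $\beta\in\mathcal B$, the quotients $(\chi_{s\beta}-\chi_0)/s$ have no weak limit as $s\downarrow0$.

We can now state the principal result.

**THEOREM 3** (i) *Let $\mathcal B$ be a perturbation ball in $X$. If it has nonempty interior, then* (H1) *and* (H2) *imply directional differentiability in norm at $0$. If it has empty interior, then there is a counterexample on $\mathcal B$.*

(ii) *Let $Q$ be bounded and self-adjoint, with $q$ positive definite on some two-dimensional subspace. If $q$ is weakly lower semicontinuous, then* (H1)–(H3) *imply weak directional differentiability at $0$ in all directions of $\mathcal B$. Otherwise, there is a counterexample with this $Q$ on some perturbation ball.*

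*Proof.* The positive assertions are Theorem 2 and Proposition 1.

For the negative ones, suppose that $T:X_0\to X$ is an isomorphism onto a closed subspace, and that

$$T^*QT=Q_0,\qquad T^*\mathcal B\subset\mathcal B_0,\qquad sw\in T^*\mathcal B\ \text{ for some }s>0. \tag{14}$$

Put $K=TK_0$. Since $T^*$ is surjective, we can choose $\widehat\beta$ with $T^*\widehat\beta=\widehat\beta_0$. Under $T$, problem $(\mathrm{AP})_\beta$ becomes the model problem with parameter $T^*\beta$. The map $T$ preserves radial cones and closures, and $\mu\in N_K(T\chi)$ if and only if $T^*\mu\in N_{K_0}(\chi)$. Thus Lemmas 2 and 3 and Proposition 2 give a counterexample. It remains to arrange (14).

(i) The function $\sigma(f)=\sup_{\beta\in\mathcal B}(\beta,f)$ is a continuous seminorm. Since $\mathcal B$ contains no ball centered at zero, separation gives unit vectors $g_k$ with $\sigma(g_k)\to0$. Since $\mathcal B$ has dense span, $g_k\rightharpoonup0$. Their projections onto any finite-dimensional subspace therefore tend to zero. It follows that $\sigma$ takes arbitrarily small values on the unit vectors orthogonal to that subspace.

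By induction, choose an orthonormal system $f_a,f_t,f_0,f_1,\dots$ such that $f_a$ is a positive multiple of an element of $\mathcal B$ and $\sigma(f_n)\le r_n$. Put

$$T(t,a,x)=\epsilon\Big(tf_t+af_a+\sum x_nf_n\Big),\qquad Q=\epsilon^{-4}TQ_0T^*.$$

Then (14) holds for small $\epsilon>0$.

(ii) For some $\epsilon>0$, the spectral subspace $V_-$ of $Q$ corresponding to $(-\infty,-\epsilon]$ is infinite-dimensional. Otherwise the negative part of $Q$ would be compact, and $q$ would be weakly lower semicontinuous. By hypothesis, the spectral subspace corresponding to $(0,\infty)$ contains a plane $V_+$. The subspaces $V_+$ and $V_-$ are $Q$-orthogonal.

On $E_-=\{t=a=0\}\subset X_0$, the form $-q_0$ is coercive. Hence the $Q_0$-orthogonal complement $E_+$ of $E_-$ is a plane, and $X_0=E_+\oplus E_-$. An element of $E_+$ maximizes $q_0$ among the vectors with the same $(t,a)$. Comparison with $(t,a,0)$ shows that $q_0$ is positive definite on $E_+$.

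Let $T$ map $(E_+,q_0)$ isometrically onto $(V_+,q)$, and $(E_-,-q_0)$ isometrically into $(V_-,-q)$. Then $T$ is an isomorphism onto a closed subspace, and $T^*QT=Q_0$. Put

$$\mathcal B=\{\beta\in X\mid\|\beta\|\le1,\ T^*\beta\in\mathcal B_0\}.$$

Its span is the preimage of the span of $\mathcal B_0$ under the open map $T^*$, so it is dense. Thus $\mathcal B$ is a perturbation ball, and (14) holds. ∎

The cones in Theorem 3 are built for the purpose, so the theorem does not exclude stronger results for a particular cone, such as that of nonpositive functions in $W^{1,2}(0,1)$. Self-adjointness is essential in Theorem 1, as the unilateral shift and its adjoint show with $g=0$. Whether Theorem 2 extends to all strongly regular variational inequalities with a nonsymmetric operator is not decided here.
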